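# The Price of Keeping Everything: Optimal Rates for Training on Accumulated Weak Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be trained to arbitrary accuracy from a labeler that is right on only a $\beta$ fraction of each batch, provided a filter can recognize correct synthetic responses. Amin et al. (2025) proved this with $O(\log(1/\varepsilon)/\beta)$ rounds, quadratically fewer in $1/\beta$ than classical boosting, but with more than $1/\beta$ synthetic samples per prompt in every round. We determine how far the amount of synthetic data can be reduced.

With $k$ samples per prompt per round and a filter of recall $\gamma$, every procedure that accumulates its training data has error exponent at most $(1+O(\beta))\,\beta(1-e^{-\beta\gamma k})$, unless its weights grow exponentially. A new algorithm attains this asymptotically when $\gamma=1$. For procedures that look only at accepted samples, the optimal exponent as $\beta\gamma k\to0$ is $(2/\pi+o(1))\,\beta^2\gamma k$, and the weighting rule of Amin et al. attains it. A procedure that may discard data achieves exponent $\beta\gamma$ with one sample per round. Accumulation, the standard remedy for model collapse, therefore makes learning from weak data quadratically more expensive.

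## 1 Introduction

Large language models (LLMs) are often improved by a loop that samples responses, checks them, obtains outside help on the failures, and retrains. Amin et al. (2025) showed that the outside help can be very poor. Their labeler answers only a $\beta$ fraction of the prompts it receives correctly and does not say which ones. Its labels enter the training set unchecked. A correct label is discovered later, when the retrained model reproduces it and a filter of recall $\gamma$ accepts it.

On $n$ prompts, their algorithm reaches error $\varepsilon$ in $T=O(\log(1/\varepsilon)/\beta)$ rounds. Each round draws $k\approx\log(nT)/(\beta\gamma)$ samples per prompt, so the total amount of generation is quadratic in $1/\beta$. Yet a typical prompt needs only about $1/\beta$ labels before one is right. Can better weighting, scheduling or selection remove the second factor of $1/\beta$?

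We show that it cannot, and we find the optimal constants. Say that a procedure has *exponent* $r$ if its worst-case error on large prompt sets decays like $e^{-rT}$. The table summarizes our results for fixed $\gamma$ and $\beta\gamma k\to0$. Its last three rows concern weights that grow subexponentially in $T$.

| Procedures | Best exponent |
|---|---|
| May discard old data | at least $\beta\gamma$ |
| Accumulate, with independent labeling errors | at least $\beta\gamma/4$ |
| Accumulate | at most $(1+o(1))\beta^2\gamma k$, attained when $\gamma=1$ |
| Accumulate, and see only accepted samples | $(2/\pi+o(1))\beta^2\gamma k$ |

The obstruction has two parts. A weak labeler can keep meeting its quota on the same prompts until its successes are discovered, so labels must be tested one after another. Meanwhile every failed label stays in the training set and dilutes the next one. Giving each new label a share $p$ of its prompt's weight multiplies that weight by $1/(1-p)$, while a $1-\beta$ fraction of prompts survives each test. The largest sustainable share is therefore about $\beta$, and each test then costs about $1/(\beta\gamma)$ samples.

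**Connection to random intervals.** A sample spans an interval of time, from the round in which its label was issued to the round in which it was drawn. Only disjoint intervals force the labeler to do new work. The constant $2/\pi$ comes from the number of disjoint intervals in a random family. Our main technical step shows that no weight schedule, however irregular, improves on that constant.

## 2 Related work

**Model collapse.** Retraining only on a model's own output degrades it (Shumailov et al., 2024). Gerstgrasser et al. (2024) showed that accumulating data prevents this in linear regression. Hardt (2026) noted a cost: with unfiltered synthetic and fresh real data, accumulation turns geometric convergence into polynomial convergence. Yang et al. (2025) showed that exponentially growing sample budgets are advantageous in iterative bootstrapping. These works analyze specified update rules. Our lower bounds range over all rules for selecting and weighting data.

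**Verified synthetic data.** We use the model of Amin et al. (2025), who prove an upper bound and expect that exact fitting of arbitrarily light examples is an idealization. Our notion of load measures how heavily a procedure relies on it. Feng et al. (2024) and Yi et al. (2025) study imperfect verifiers in linear models, and Amin et al. (2026) study the limits of empirical risk minimization on contaminated data. We know of no earlier lower bound on generation in the weak-labeler model.

**Techniques.** Lower bounds from random weak hypotheses go back to Freund (1995). Reusing a hypothesis until a query forces a new one is central to the lower bounds for parallel boosting of Karbasi and Larsen (2024) and Lyu, Wu and Yang (2024). Theorem 3 uses a union bound over short transcripts, as in Dwork et al. (2015). Justicz, Scheinerman and Winkler (1990) showed that $M$ uniformly random intervals contain about $2\sqrt{M/\pi}$ disjoint ones. Their setting corresponds to linear $\omega$ in Lemma 5, which we prove for every nondecreasing $\omega$.

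## 3 Preliminary Notation

**Datasets.** Let $P$ be a set of $n$ prompts. A dataset $D$ gives nonnegative weights to finitely many prompt–response pairs, and $D(y\mid x)$ is the share of the weight of prompt $x$ carried by response $y$.

**LLMs.** An LLM $g$ maps each prompt to a distribution on responses. The quality function $q(x,y)\in\{0,1\}$ says which responses are correct, and
$$\operatorname{err}(g)=\Pr_{x\sim P,\;y\sim g(x)}[q(x,y)=0].$$

Throughout, $\beta\in(0,\frac12]$ and $\gamma\in(0,1]$. We write $b=\ln\frac1{1-\beta}$ and $\bar\beta=\frac\beta{1-\beta}$. Both are $\beta(1+O(\beta))$. A term $o_n(1)$ vanishes as $n\to\infty$ with all other parameters fixed.

## 4 Problem Setting

A *procedure* starts with an LLM $g_0$ and an empty dataset $\mathcal D_0$. It may be randomized and may keep any amount of memory. Round $t=1,\dots,T$ has three steps.

1. **Generate.** For each prompt, draw a batch of at most $k$ responses from any of $g_0,\dots,g_{t-1}$, and pass each through the filter.
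2. **Label.** Call the labeler on any set $Q_t\subseteq P$.
3. **Accumulate.** Form $\mathcal D_t$ by adding any weighted examples to $\mathcal D_{t-1}$, and train $g_t$ on it.

As in the algorithm of Amin et al., the filter is applied only to model output.

### 4.1 Strong Learning

**Definition 1 (Strong learner).** The trained model satisfies $g_t(y\mid x)=\mathcal D_t(y\mid x)$ on prompts that have data, and agrees with $g_0$ elsewhere.

### 4.2 Data Generation

**Definition 2 (Noisy filter).** The filter rejects every wrong sample and accepts each correct sample independently with probability at least $\gamma$.

**Definition 3 (Weak labeler).** Given $Q$, the labeler returns one response per prompt, of which at least $\beta|Q|$ are correct.

We allow the labeler to depend on the history of the run, as a person who reviews model output would. Amin et al. write it as a function of $Q$, but their proof uses only the guarantee on each call. Theorem 3 and Proposition 8 treat more restricted labelers.

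A prompt is *verified* once one of its samples has been accepted. Let $U_t$ be the set of prompts still unverified after step 1 of round $t$. Let $W_t(x)$ be the weight added to $x$ in those rounds $s\le t$ for which $x\in U_s$.

**Definition 4 (Load).** A procedure has *load* $m$ if, after all weights are rescaled by a fixed constant, every example added to an unverified prompt has weight at least 1, and $\mathbb E\sum_xW_T(x)\le mn$ on every instance.

An ordinary training set of $mn$ examples, counted with repetition, has load $m$. Weight added after verification is free. Some bound on load is needed for accumulation to be a restriction at all, since exponentially growing weights simulate deletion.

**Definition 5 (Positive-only).** A procedure is *positive-only* if it sees the accepted samples but not the rejected ones.

### 4.3 Objective

An *instance* consists of $q$, $g_0$, a filter and a labeler. The goal is to minimize the worst-case value of $\mathbb E\operatorname{err}(g_T)$. To define exponents we let $n\to\infty$ first and then $T\to\infty$. The order matters, because $n$ calls on singletons would reveal every answer.

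## 5 Algorithms

**Boost** is Algorithm 2 of Amin et al., except that it remembers which prompts have been verified. It draws $k$ samples per prompt from $g_{t-1}$ and adds the accepted ones with weight 1. It then sends $U_t$ to the labeler and adds each label with weight $\alpha/|U_t|$, where $\alpha>0$ is a parameter. Boost is positive-only, and rescaling by $n/\alpha$ shows that it has load $T$.

When $\gamma=1$, the added memory changes the run with probability at most $\alpha T^2$, and $\alpha$ may be taken arbitrarily small. Indeed, a verified prompt fails a later round with probability at most its wrong weight, and these weights total at most $\alpha T$.

**Refute**, our algorithm for $\gamma=1$, requests a new label only after seeing the previous one fail. It has a parameter $p\in(0,\frac12]$. In round 1 it labels all of $P$ and gives each label weight $1/p$. Each later round proceeds as follows.

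1. Draw $k$ samples from $g_{t-1}$ for each unverified $x$. If $y$ is the latest label of $x$, mark each sample equal to $y$ as a *test* with probability $p/g_{t-1}(y\mid x)$.
2. Send the prompts that had a test and remain unverified to the labeler.
3. Add each new label with weight $\frac p{1-p}W_{t-1}(x)$. For each newly verified $x$, add an accepted sample with weight $nW_{t-1}(x)$.

The latest label always has share at least $p$, so each sample is a test with probability exactly $p$.

## 6 Main results

**Theorem 1 (Lower bounds).** Consider a procedure with $T$ rounds, $k$ samples per prompt per round, and load $m$.

(a) On some instance,
$$\mathbb E\operatorname{err}(g_T)\ge\frac{\exp\left(-b(1-e^{-b\gamma k})\,T\right)}{15(m+1)}-o_n(1).$$

(b) If the procedure is positive-only, then on some instance
$$\mathbb E\operatorname{err}(g_T)\ge\frac{\exp\left(-\frac2\pi\bar\beta^2\gamma k\,T\right)}{15(m+1)}-o_n(1).$$

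(c) If the procedure guarantees expected error at most $\varepsilon<\frac14$ for arbitrarily large $n$, then
$$kT\ge\frac{\ln^2(1/(4\varepsilon))}{\gamma b^2\,\ln((m+1)/\varepsilon)}.$$

*Proof sketch.* The labeler keeps the conditional probability that an unverified prompt is answered correctly at exactly $\beta$. For (a) and (c), it repeats each label until that label is exposed. A fractional power of the weight spent on exposed labels then serves as a potential. For (b), it secretly solves just enough prompts to replace those that have been verified. This gives a system of renewal inequalities, which we bound for every weight schedule at once. Complete proofs of all the theorems are in Appendix A. ∎

**Theorem 2 (Matching upper bounds).**

(a) Fix $\gamma$, $\alpha$ and $\delta\in(0,1)$. For all sufficiently small $\beta$ and all $k,T$, let $r\in(0,\beta)$ solve $r=\frac2\pi\gamma k(\beta-r)^2$. On every instance, Boost satisfies
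$$\mathbb E\operatorname{err}(g_T)\le2e^{-(1-\delta)rT}+o_n(1).$$

(b) Let $\gamma=1$. For a suitable $p$, Refute has load $O(T/\beta)$ and, on every instance,
$$\mathbb E\operatorname{err}(g_T)\le\exp\left(-(1-O(\sqrt\beta))\,\beta(1-e^{-\beta k})(T-1)\right)+1/n.$$

In (a) we have $r\ge\min\{\beta/2,\ \beta^2\gamma k/(2\pi)\}$, and $r\sim\frac2\pi\beta^2\gamma k$ when $\beta\gamma k\to0$. So for fixed $\gamma$ and $\beta\to0$, the optimal exponent among procedures of load $e^{o(T)}$ is:

- $\Theta(\min\{\beta,\beta^2\gamma k\})$ in general;
- $(1+o(1))\,\beta(1-e^{-\beta k})$ when $\gamma=1$;
- $(2/\pi+o(1))\,\beta^2\gamma k$ for positive-only procedures when $\beta\gamma k\to0$.

In particular, when samples are scarce and the filter is perfect, looking at rejected samples is worth a factor of exactly $\pi/2$.

The quadratic cost persists if the procedure can move samples between prompts and the labeler sees nothing of the training.

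**Theorem 3 (Pooled budgets).** Let a procedure of load $m$ draw its samples one at a time, adaptively, with an expected total of at most $Kn$ over its $T$ rounds. There is an instance, whose labeler sees only the sets $Q_1,Q_2,\dots$, on which
$$1-\mathbb E\operatorname{err}(g_T)\le16\beta\left(1+\sqrt{\gamma K\ln(m+1)}\right)+o_n(1).$$
Hence, for $\beta\le1/64$, accuracy $\frac12$ requires $K=\Omega\big(1/(\gamma\beta^2\ln(m+1))\big)$. This is tight up to a constant factor when $\gamma=1$ and $\beta^{-2}\le m\le e^{1/\beta}$.

### 6.1 Relationship to Boosting

AdaBoost with edge $\beta$ uses $O(\log(1/\varepsilon)/\beta^2)$ rounds and checks each example once per round (Freund and Schapire, 1997). Training on weak data uses a factor $1/\beta$ fewer rounds, but our results show that the saving disappears once checks are counted. With a perfect filter and one check per prompt per round, the optimal exponent is again of order $\beta^2$.

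To obtain an exponent of order $\beta$, the factor $1/(\beta\gamma)$ in the value of $k$ chosen by Amin et al. is necessary. Theorem 2(a) shows that their logarithmic factor can be dropped for Boost on large prompt sets.

## 7 Conclusion & Future Work

Among methods that keep their data and learn only from accepted samples, the simple weight $\alpha/|U_t|$ is asymptotically optimal when samples are scarce. Using rejected samples gains at most a constant. A larger gain requires leaving the setting, for example by deleting old weak labels or checking them directly.

Two questions remain open. For $\gamma<1$, we place the optimal constant for unrestricted procedures only between $2/\pi$ and 1. Also, our lower bounds against all procedures use labelers with memory. For a labeler that is a fixed function of its input, we prove the bound only for Boost (Proposition 8).

## References

- K. Amin, S. Babakniya, A. Bie, W. Kong, U. Syed, S. Vassilvitskii. Escaping collapse: The strength of weak data for large language model training. arXiv:2502.08924, 2025.
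- K. Amin, A. Bie, W. Kong, U. Syed, S. Vassilvitskii. Learning from synthetic data: Limitations of ERM. arXiv:2601.15468, 2026.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- Y. Feng, E. Dohmatob, P. Yang, F. Charton, J. Kempe. Beyond model collapse: Scaling up with synthesized data requires verification. arXiv:2406.07515, 2024.
- Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- M. Gerstgrasser et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.
- M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.
- J. Justicz, E. Scheinerman, P. Winkler. Random intervals. *American Mathematical Monthly* 97:881–889, 1990.
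- A. Karbasi, K. G. Larsen. The impossibility of parallelizing boosting. ALT, 2024.
- X. Lyu, H. Wu, J. Yang. The cost of parallelizing boosting. arXiv:2402.15145, 2024.
- I. Shumailov et al. AI models collapse when trained on recursively generated data. *Nature*, 2024.
- P. Yang, Y. Feng, Z. Chen, Y. Wu, Z. Li. Spend wisely: Maximizing post-training gains in iterative synthetic data bootstrapping. arXiv:2501.18962, 2025.
- B. Yi, Q. Liu, Y. Cheng, H. Xu. Escaping model collapse via synthetic data verification: Near-term improvements and long-term convergence. arXiv:2510.16657, 2025.

## A Theoretical Analysis

### A.1 A renewal inequality

Let $Z$ be a standard normal variable. For $y\in(0,1]$, define $a=a(y)\ge0$ by $\Pr[|Z|>a]=y$, and set
$$\phi=\sqrt{2/\pi}\,e^{-a^2/2},\qquad J=\phi-ay=\mathbb E(|Z|-a)_+,\qquad f=2J/\phi.$$
We regard these as functions of $y$, and put $f(0)=0$. Then $0\le f\le2$, $a'=-1/\phi$, $\phi'=a$ and $J'=y/\phi$. Moreover,
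$$\int_0^1f\,dy=2\int_0^\infty\mathbb E(|Z|-a)_+\,da=\mathbb EZ^2=1.$$

**Lemma 4.** Let $A$ be a bounded nonnegative integer random variable, and let $y_j=\Pr[A>j]$. Then
$$\sum_{j\ge0}f(y_j)\,\mathbb E[A\mathbf 1\{A>j\}]\ge\frac\pi2(\mathbb EA)^2.$$

*Proof.* Let $I(y)=\sum_l\min(y,y_l)$. Then $I(y_j)=\mathbb E[A\mathbf 1\{A>j\}]$ and $I(1)=\mathbb EA$. Also $I'(y)=\#\{j:y_j>y\}$ except at finitely many points. The left side therefore equals $\int_0^1I'\,(fI)'\,dy$, taken as an improper integral at 0.

We complete a square, as in the classical Picone identity. Let $H=\phi J\ge0$. Then $H'=aJ+y$ and $H''=2ay/\phi=2\phi'J'$. Writing $I=\phi w$, we obtain
$$I'(fI)'=2(\phi w)'(Jw)'=H''w^2+2H'ww'+2H(w')^2\ge(H'w^2)'.$$
The function $\phi$ is concave with $\phi(0+)=0$, so $\phi(y)\ge\sqrt{2/\pi}\,y$ and $w$ is bounded. Also $H'\to0$ as $y\to0$. The integral is thus at least $H'(1)w(1)^2=\frac\pi2I(1)^2$. ∎

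**Lemma 5.** Let $0\le\omega_1\le\dots\le\omega_T$, and for $2\le s\le t\le T$ put
$$S(s,t)=\exp\Big(-\sum_{i=s}^{t-1}(\omega_i-\omega_{s-1})\Big).$$
If $\xi_2,\dots,\xi_T\ge0$ satisfy $\sum_{s=2}^t\xi_sS(s,t)\le1$ for every $t$, then
$$\sum_{s=2}^T\xi_s\le1+\sqrt{2T\omega_T/\pi}.$$

*Proof.* Run a counter $A$, initially 0, through stages $j=T-1,T-2,\dots,2$. In stage $j$, first increase $A$ by one. Then, for a period of length $\omega_j-\omega_{j-1}$, reset $A$ to 0 at rate $A$. Each stage has at most one reset. Let $\nu_t$ be the probability of a reset in stage $t$. We count the start as a reset in stage $T$, so $\nu_T=1$.

At the end of stage $s$, the most recent reset was in stage $t\ge s$ with probability
$$\nu_t\exp\Big(-\sum_{j=s}^{t-1}(t-j)(\omega_j-\omega_{j-1})\Big)=\nu_tS(s,t).$$
These probabilities sum to 1 over $t$. Hence
$$\sum_s\xi_s=\sum_t\nu_t\sum_{s\le t}\xi_sS(s,t)\le\sum_t\nu_t=1+\int\mathbb EA\,d\tau,$$
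where $\tau$ runs over the reset periods, whose total length is at most $\omega_T$.

Now let $F(y)=\int_0^yf$ and $G=\sum_{j\ge0}F(\Pr[A>j])$. This potential starts at 0 and is never negative. Each increment of $A$ raises it by $F(1)=1$. During a reset period, $\Pr[A>j]$ has derivative $-\mathbb E[A\mathbf 1\{A>j\}]$, so Lemma 4 gives $dG/d\tau\le-\frac\pi2(\mathbb EA)^2$. Therefore $\int(\mathbb EA)^2d\tau\le2T/\pi$, and Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Theorem 1

**Conventions for the lower bounds.** Responses are points of $[0,1]$, which stand in for long strings, together with a wrong response $\bot$ that $g_0$ always returns. The quality function is drawn in advance, and its correct responses are uniform random points. Almost surely, then, a correct response enters the data only after the labeler has issued it. A bound for this random instance gives one for a fixed instance by averaging.

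The filter *inspects* each sample independently with probability $\gamma$, and accepts it if it is inspected and correct. For a wrong sample the inspection coin has no effect on the verdict, so the labeler may flip that coin itself.

The *view* is everything the procedure has seen, including its own randomness. Except in part (b), we add the inspection coins to the view. Each of our constructions gives the prompts independent hidden states. Each observation involves the hidden state of just one prompt, and the procedure's actions are functions of the view. The hidden states therefore remain independent given the view.

We will use the inequality
$$1-\gamma+\gamma y\ge y^\gamma\qquad(0\le y\le1).\tag{1}$$

**Enforcing the guarantee.** A prompt is *open* if it is neither verified nor conceded, where concession works as follows. On receiving $Q$, our labelers *concede* its first $\lceil2\sqrt{n\ln n}\rceil$ open prompts, or all of them if there are fewer. Prompts that are not open are always answered correctly. On the open prompts, each of the two constructions below has the following property.

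> $(\star)$ At each call, given the view, the labels that the open prompts would receive are correct independently with probability $\beta$. If such a label is wrong, so are all earlier labels of that prompt.

Call the resulting process the *ideal run*. By Hoeffding's inequality, the number of correct labels on the open prompts of $Q$ falls more than $\sqrt{n\ln n}$ below its mean with probability at most $n^{-2}$. Any smaller deficit is covered by the conceded prompts, since $\beta\le\frac12$.

The *real* labeler follows the ideal run until Definition 3 would be violated, and answers everything correctly from that call onward. It is always $\beta$-weak, and it departs from the ideal run with probability at most $T/n^2$. Let $\varepsilon_n$ be the expected error against it.

We may assume that the procedure stops adding weight to unverified prompts before their total exceeds $mn^2$. By Markov's inequality this changes $\varepsilon_n$ by at most $1/n$. It ensures that $\mathbb E\sum_xW_T(x)\le mn+mT$ in the ideal run.

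**Lemma 6.** Let $\theta\in(0,1)$. Suppose that at the end of the ideal run $0\le V(x)\le\max(1,W_T(x))^\theta$, and that $V(x)=0$ unless $x$ is open or was conceded. Then
$$\frac1n\,\mathbb E\sum_xV(x)\le(2\varepsilon_n+o_n(1))^{1-\theta}(m+1)^\theta.$$

*Proof.* By $(\star)$, a prompt that is open at the last call has, with conditional probability $1-\beta\ge\frac12$, no correct response in $\mathcal D_T$. Only $o(n)$ prompts are conceded. So the expected fraction of prompts with $V(x)>0$ is at most $2\varepsilon_n+o_n(1)$. Now apply Hölder's inequality jointly over the run and a uniform prompt. ∎

**Parts (a) and (c).** For each $x$, draw uniform responses $y_{x,1},y_{x,2},\dots$ and a geometric index $G_x\ge1$ with success probability $\beta$. The only correct response is $y_{x,G_x}$.

The *current label* of $x$ starts as $y_{x,1}$, and the labeler returns it whenever $x$ is open. It is *exposed* when an inspected sample equals it. If it is correct, $x$ becomes verified. Otherwise the next response in the sequence becomes current. The geometric distribution is memoryless, so $(\star)$ holds.

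For an open prompt, let $B$ be its total weight at its latest exposure, and put $V(x)=B^\theta$. Before the first exposure, put $V(x)=1-\beta$. Set $V(x)=0$ when an open prompt is verified, and freeze $V(x)$ when it is conceded.

Consider step 1 of a round, for an open prompt of total weight $W$. Let $h$ be the probability of an exposure, an event that is independent of whether the current label is correct.

If there has been no exposure yet, the new potential has mean $(1-\beta)(1-h+hW^\theta)\ge V(x)$, because $h>0$ implies $W\ge1$.

Otherwise put $z=\ln(W/B)$. All the weight of the current label was added after the latest exposure, so every model trained so far gives it probability at most $1-e^{-z}$. By (1), $h\le1-e^{-\gamma kz}$. By convexity, the new potential has mean
$$V(x)\left(1-h+he^{-b+\theta z}\right)\ge V(x)\,e^{-h(b-\theta z)}\ge V(x)\,e^{-c_\theta},$$
where
$$c_\theta=\max_{z\ge0}\,(1-e^{-\gamma kz})(b-\theta z).$$
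Iterating over the rounds and applying Lemma 6 gives
$$\tfrac12e^{-c_\theta T}\le(2\varepsilon_n+o_n(1))^{1-\theta}(m+1)^\theta.\tag{2}$$

For (a), let $\kappa=b\gamma k$ and choose $\theta\le\frac12$ by $\frac\theta{1-\theta}=\frac\kappa{e^\kappa-1}$. The function defining $c_\theta$ is log-concave on $(0,b/\theta)$, and this choice makes its derivative vanish at $z=b$. Thus $c_\theta=(1-\theta)\,b(1-e^{-\kappa})$. Raising (2) to the power $1/(1-\theta)\le2$ proves (a), even with 8 in place of 15.

For (c), use $c_\theta\le\max_z\gamma kz(b-\theta z)=\gamma kb^2/(4\theta)$. Put $L=\ln\frac1{4\varepsilon}$ and $\Lambda=\ln\frac{m+1}\varepsilon$. Letting $n\to\infty$ in (2) gives
$$\frac{\gamma kb^2T}{4\theta}\ge L-\theta\Lambda.$$
Taking $\theta=L/(2\Lambda)$ proves (c).

**Part (b).** For each prompt and round, draw two uniform responses, one correct and one wrong. Each open prompt is secretly either *known* or *unknown*, and a known prompt stays known. The labeler returns that round's correct response on known prompts and its wrong response on unknown ones. The labels themselves therefore reveal nothing.

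In round 1, each prompt becomes known with probability $\beta$. In round $t\ge2$, let $\rho_t$ be the probability, given the view and the choice of models to sample, that the open prompt $x$ stays unverified in step 1. If it does stay unverified and is unknown, it becomes known with probability $1-\rho_t$.

Suppose inductively that $x$ is unknown with conditional probability $1-\beta$ before step 1. An unknown prompt cannot be verified, so staying unverified raises this probability to $(1-\beta)/\rho_t$. The labeler's update returns it to $1-\beta$. Thus $(\star)$ holds.

Fix an open prompt, and put $\xi_s=\ln(1/\rho_s)$ and $\omega_i=\gamma k\ln\max(1,W_i)$. At the call in round $s\ge2$, the conditional probability that it became known in that round is
$$(1-\beta)\frac{1-\rho_s}{\rho_s}\ge(1-\beta)\,\xi_s.$$
This is zero if $W_{s-1}=0$, so assume $W_{s-1}\ge1$.

If the prompt became known in round $s$, all of the weight $W_{s-1}$ is wrong. A sample drawn in round $i+1>s$ is then correct with probability at most $1-W_{s-1}/W_i$. By (1), the prompt stays unverified in that round with probability at least $e^{-(\omega_i-\omega_{s-1})}$. A positive-only procedure observes nothing else about it, and Bayes' rule divides by $\rho_{i+1}\le1$. At the call in round $t$ the prompt is known with conditional probability exactly $\beta$, so
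$$\sum_{s=2}^t\xi_sS(s,t)\le\bar\beta.\tag{3}$$

This holds along every realized history for as long as the prompt is open. Let $R=\frac2\pi\bar\beta^2\gamma kT$. Lemma 5 gives
$$\sum_{s\le t}\xi_s\le\bar\beta+\sqrt{R\ln\max(1,W_t)}\le\bar\beta+\frac R2+\frac12\ln\max(1,W_t).\tag{4}$$

The process $\mathbf 1\{x\in U_t\}\prod_{s=2}^t\rho_s^{-1}$, frozen when $x$ is conceded, is a martingale with mean 1. By (4), its final value multiplied by $e^{-\bar\beta-R/2}$ satisfies the hypotheses of Lemma 6 with $\theta=\frac12$. Therefore
$$e^{-2\bar\beta-R}\le(2\varepsilon_n+o_n(1))(m+1).$$
Since $\bar\beta\le1$ and $2e^2<15$, this proves (b). ∎

### A.3 Proof of Theorem 2

**Part (a).** Put $v=(1-\delta)r$ and $\eta=\gamma kv$, and define
$$S_j=e^{-\eta j(j+1)/2},\qquad N=\sum_{j\ge0}S_j,\qquad\Psi(z)=\sum_{j\ge0}S_j(1-e^{-jz}).$$
The equation for $r$ says that $\beta/r=1+\sqrt{\pi/(2\gamma kr)}$. Since $N\le1+\sqrt{\pi/(2\eta)}$, it follows that
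$$\beta/N\ge v/\sqrt{1-\delta}.\tag{5}$$
The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi\le N$. It also satisfies
$$e^{-(z+\eta)}\big(N-\Psi(z+\eta)\big)=N-\Psi(z)-1,\qquad\Psi(z)\le N^2(1-e^{-z}).\tag{6}$$
The identity is a shift of index. The inequality follows from $1-e^{-jz}\le j(1-e^{-z})$ and $\sum_j(j+1)S_j=\sum_{i,l}S_{i+l}\le N^2$.

*One round.* Let $u_t=|U_t|/n$, $\Lambda_t=\sum_{s\le t}1/u_s$ and $v_t=1/(u_t\Lambda_t)$. The round-$t$ label carries a share $v_t$ of the weight of each prompt in $U_t$. For $x\in U_t$, let $z_t(x)$ be $\gamma k$ times the probability that $g_t$ answers $x$ correctly, and put $z_0=0$. Then
$$z_t=(1-v_t)z_{t-1}+\gamma kv_t\,\mathbf 1\{\text{the round-}t\text{ label is correct}\}.$$
Given the past, prompts stay in $U_{t+1}$ independently, each with probability at most $e^{-z_t(x)}$.

Let $Y_t=\frac1n\sum_{x\in U_t}\Psi(z_{t-1}(x))$, and suppose $v_t\ge v$. By (6), monotonicity and concavity,
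$$e^{-z_t}\big(N-\Psi(z_t)\big)\le N-(1-v_t)\Psi(z_{t-1})-\mathbf 1\{\text{the round-}t\text{ label is correct}\}.$$
Sum this over $U_t$, and do the same with the inequality in (6). By Hoeffding's inequality, with probability $1-o_n(1)$, every $t<T$ with $v_t\ge v$ satisfies
$$Y_{t+1}+N(u_t-u_{t+1})\ge(1-v_t)Y_t+\beta u_t-o_n(1),\tag{7}$$
$$Y_{t+1}\le N^2(u_t-u_{t+1})+o_n(1).\tag{8}$$

We show that $u_T\le2e^{-vT}$ on this event. We may assume $u_T\ge e^{-vT}$, so dividing by $u_t$ preserves the $o_n(1)$ terms. Put $\zeta_1=0$ and $\zeta_{t+1}=\min\{\beta,\ Y_{t+1}/(Nu_t)\}$. Whenever $v_t\ge v$,
$$\zeta_{t+1}-\zeta_t+\ln\frac{u_t}{u_{t+1}}\ge\frac\beta N-\beta v_t-o_n(1).\tag{9}$$
If $\zeta_{t+1}<\beta$, this follows on dividing (7) by $Nu_t$, because $Y_t/(Nu_t)\ge\zeta_t$. If $\zeta_{t+1}=\beta$, then $\zeta_{t+1}\ge\zeta_t$, and (8) gives $1-u_{t+1}/u_t\ge\beta/N-o_n(1)$.

*Induction.* We claim that $v_t\ge v$ for all $t\le T$. We have $v_1=1$. Suppose the claim holds before round $t$. Fix $s<t$ and let $X=\ln(u_s/u_t)$. Since $v_i\le\ln(\Lambda_i/\Lambda_{i-1})$ for $i\ge2$,
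$$\sum_{i=s}^{t-1}v_i\le1+\ln\frac{u_sv_s}{u_{t-1}v_{t-1}}\le1+X+\ln\frac1v.$$
Summing (9) from $s$ to $t-1$ gives, for large $n$,
$$(1+\beta)X\ge(t-s)\frac\beta N-\beta\Big(3+\ln\frac1v\Big).$$
By (5), this implies
$$\frac{u_t}{u_s}\le Ce^{-r'(t-s)},\qquad\text{where }C=(e^3/v)^\beta\text{ and }r'=\frac v{(1+\beta)\sqrt{1-\delta}}.\tag{10}$$
Since $\beta^2\gamma/(2\pi)\le r\le\beta$, we have $C\to1$ and $r'\to0$ as $\beta\to0$, uniformly in $k$. For small $\beta$, therefore,
$$\frac1{v_t}=\sum_{s\le t}\frac{u_t}{u_s}\le\frac C{1-e^{-r'}}\le\frac{C(1+r')(1+\beta)\sqrt{1-\delta}}v\le\frac1v.$$
This completes the induction.

Now (10) with $s=1$ gives $u_T\le2e^{-vT}$ for small $\beta$. Each verified prompt has correct weight at least 1, and the wrong weight totals at most $\alpha T$. So the verified prompts add at most $\alpha T/n$ to the error.

**Part (b).** In each round after the first, an unverified prompt has a test with probability $h=1-(1-p)^k$, whatever the past. Let $w_t$ count the prompts of $U_t$ whose latest label after round $t$ is wrong. Then $w_1\le(1-\beta)n$, and the labeler's guarantee gives
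$$\mathbb Ew_{t+1}\le(1-\beta h)\,\mathbb Ew_t.$$
A tested correct label is accepted, so
$$\mathbb E|U_{t+1}|\le(1-h)\,\mathbb E|U_t|+h\,\mathbb Ew_t.$$
By induction, $\mathbb E|U_t|\le(1-\beta h)^{t-1}n$. Each verified prompt has error at most $1/n$, so
$$\mathbb E\operatorname{err}(g_T)\le e^{-\beta h(T-1)}+1/n.\tag{11}$$

Every added weight is at least 1, and each relabeling multiplies $W$ by $1/(1-p)$. The number of relabelings of a prompt by round $t$ is dominated by $\mathrm{Bin}(t-1,h)$. Thus, for $\ell\ge1$,
$$\mathbb E\,W_t(x)^\ell\le p^{-\ell}\exp\Big((t-1)h\big((1-p)^{-\ell}-1\big)\Big).\tag{12}$$
Take $\ell=\beta^{-1/2}$ and define $p$ by $(1-p)^{-\ell}=1+\beta(\ell-1)$. Then $p\le\beta$ and $p=\beta(1-O(\sqrt\beta))$. By Hölder's inequality,
$$\mathbb E\sum_{x\in U_t}W_t(x)\le\big(\mathbb E|U_t|\big)^{1-1/\ell}\Big(\sum_x\mathbb E\,W_t(x)^\ell\Big)^{1/\ell}\le\frac np.$$
Summing over $t$ bounds the load by $T/p=O(T/\beta)$. Finally, $h\ge1-e^{-pk}\ge\frac p\beta(1-e^{-\beta k})$, so (11) gives the stated error. ∎

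### A.4 Proof of Theorem 3

We keep the conventions of Section A.2. As in part (b) there, the labeler returns a fresh correct response on each known prompt and a fresh wrong response on each unknown one.

Each prompt has a counter $a_x$, initially 0, and an independent geometric threshold $G_x\ge1$ with success probability $2\beta$. It is known if $a_x\ge G_x$ or it has been conceded. On input $Q$, the labeler acts as follows.

1. If at least $\beta|Q|$ prompts of $Q$ are known, it changes nothing.
2. Otherwise it makes an *attempt*, which increments $a_x$ for every $x\in Q$.
3. If fewer than $\beta|Q|$ are known even then, it concedes all of $Q$.

This labeler is $\beta$-weak and sees only its inputs. Given the entire past, an attempt makes each unknown prompt of $Q$ known independently with probability $2\beta$. So a call with $|Q|\ge\sqrt n$ ends in concession with probability at most $e^{-\beta\sqrt n/4}$, and the expected number of conceded prompts is $o(n)$. Only known prompts can be answered correctly. Hence
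$$1-\mathbb E\operatorname{err}(g_T)\le\frac{2\beta}n\,\mathbb E\sum_xa_x+o_n(1).\tag{13}$$

Every prompt starts *cold*, and an attempt on it makes it *warm*. A *hit* occurs when an inspected sample for a warm, unverified prompt equals a label issued at the present value of $a_x$. A rejected hit makes the prompt cold again. Let $\mathcal H$ be the total number of hits.

*Attempts require hits.* The labeler's choice among its three actions leaks information, so we first fix a script of actions and make the labeler follow it. In a scripted run, the thresholds are independent given the view. For a warm prompt that is neither verified nor conceded, the view says only that $G_x>i$ for some $i<a_x$. So every warm prompt is known with conditional probability at least $2\beta$.

Suppose $|Q|\ge\sqrt n$ and at least three quarters of $Q$ is warm. By a Chernoff bound, fewer than $\beta|Q|$ of its prompts are known with probability at most $e^{-\beta\sqrt n/12}$. The real run coincides with one of the $3^T$ scripted runs on the same randomness. So, with probability $1-o_n(1)$, every attempt on a set of size at least $\sqrt n$ finds more than a quarter of that set cold. Prompts turn from cold to warm at most $n+\mathcal H$ times in total, and therefore
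$$\mathbb E\sum_xa_x\le4(n+\mathbb E\mathcal H)+o(n).\tag{14}$$

*Hits require samples or weight.* At most $n$ hits are the first on their prompt. For a later sample on an unverified prompt, let $W$ be the prompt's weight, let $B\ge1$ be its weight at its previous hit, and put $z=\ln(W/B)$. Any label that could give a hit was issued after the previous hit. So the sample is a hit with probability at most $\gamma(1-e^{-z})\le\gamma z$.

For any $\tau>0$, the hits with $z<\tau$ thus number at most $\gamma\tau Kn$ in expectation. The values of $z$ at the hits on $x$ sum to at most $\ln\max(1,W_T(x))$. By Jensen's inequality, the hits with $z\ge\tau$ number at most $n\ln(m+1)/\tau$ in expectation. Optimizing $\tau$ gives
$$\mathbb E\mathcal H\le n\left(1+2\sqrt{\gamma K\ln(m+1)}\right).$$
Together with (13) and (14), this proves the bound.

*Tightness.* Run Refute with $k=1$, $p=\beta\ln(m)/8$ and $T=1+\lceil1/(\beta p)\rceil$. It draws $O(1/(\beta^2\ln m))$ samples per prompt, and by (11) its error is at most $1/e+1/n$. By (12) with $\ell=1$, its load is at most
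$$\frac{e^{4p/\beta}}p=\frac{8\sqrt m}{\beta\ln m}\le m,$$
since $m\ge\beta^{-2}\ge64^2>e^8$. ∎

## B Additional Discussion

**Both causes are needed.** The quadratic cost disappears if we remove either accumulation or the labeler's freedom to repeat its successes.

**Proposition 7.** Let $k=1$.

(a) A procedure that may discard data achieves expected error at most $(1-\beta\gamma)^{T-1}$ against every $\beta$-weak labeler.

(b) If all labels are correct independently with probability $\beta$, an accumulating procedure of load $T$ achieves expected error at most $e^{-\beta\gamma\lfloor T/2\rfloor/2}+1/n$.

*Proof.* For (a), send $U_t$ to the labeler. Train only on one accepted sample for each verified prompt and the latest label for every other prompt. At least $\beta|U_t|$ of those labels are correct, and each of them is accepted in the next round with probability at least $\gamma$.

For (b), let $\ell=\lfloor T/2\rfloor$, which we may assume is positive. Collect $\ell$ labels of weight 1 for every prompt, and then sample from $g_\ell$ for $\ell$ rounds. Give accepted samples weight $nT$. With $X\sim\mathrm{Bin}(\ell,\beta)$, a prompt stays unverified with probability at most
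$$\mathbb E(1-\gamma X/\ell)^\ell\le\mathbb Ee^{-\gamma X}\le e^{-\beta\ell(1-e^{-\gamma})}\le e^{-\beta\gamma\ell/2}.\qquad∎$$

**The easiest-first labeler.** Amin et al. mention a labeler that answers only the easiest prompts it receives. It is a fixed function of its input, and it is asymptotically a worst case for Boost when $\beta\gamma k\to0$.

**Proposition 8.** Fix an order on $P$, and let the labeler be correct on exactly the first $\lceil\beta|Q|\rceil$ prompts of $Q$. Let $g_0$ always be wrong and let the recall be exactly $\gamma$. Then Boost has expected error at least $e^{-R}/(15T)-o_n(1)$, where $R=\frac2\pi\bar\beta^2\gamma kT$.

*Proof.* Use $u_t$ and $\Lambda_t$ from Section A.3, and put $\omega_i=\gamma k\ln\Lambda_i$. After round $t$, the prompts that have never had a correct label are the last $\lfloor(1-\beta)|U_t|\rfloor$ prompts of $P$. Thus $u_t\ge(1-\beta)^{t-1}-o_n(1)$. Moreover, a fraction $(1-\beta)(u_{s-1}-u_s)\pm1/n$ of all prompts receive their first correct label in round $s\ge2$.

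By (1), each such prompt that is still unverified stays so in round $i+1>s$ with probability at least $(\Lambda_{s-1}/\Lambda_i)^{\gamma k}$. By Hoeffding's inequality, with probability $1-o_n(1)$, every $t\le T$ satisfies
$$\sum_{s=2}^t(1-\beta)(u_{s-1}-u_s)\,S(s,t)\le\beta u_t+o_n(1).$$
Put $\xi_s=\ln(u_{s-1}/u_s)$, which is at most $(u_{s-1}-u_s)/u_t$ for $t\ge s$. Then (3) holds up to $o_n(1)$. Since $\Lambda_T\le T/u_T$, the calculation in (4) gives
$$\ln\frac1{u_T}\le\bar\beta+\frac R2+\frac12\ln\frac T{u_T}+o_n(1).$$
So $u_T\ge e^{-2\bar\beta-R}/T-o_n(1)$. The error is at least $(1-\beta)u_T-1/n$, which proves the claim. ∎
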